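# CG VERSUS MINRES: WHICH STOPS FIRST?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let CG and MINRES be applied to the same symmetric positive definite system, from $x_0=0$ and in exact arithmetic, and let each be stopped when its normwise backward error in $A$ is at most $\varepsilon$. MINRES has the smaller residuals and a monotone backward error, and it has been asserted that it must stop first. We show that it need not, and we find the iteration count beyond which it must. As $\varepsilon\to0$, the threshold is $K_*=\sqrt{\ln(1/\varepsilon)/(8\varepsilon)}$. If CG needs at least $(1+\delta)K_*$ iterations for a fixed $\delta>0$, then MINRES stops sooner. If CG needs $tK_*$ iterations for a fixed $t<1$, then MINRES can need $(1-t^2+o(1))/\varepsilon$, and no more. Thus the earlier of the two stopping times has worst case $(1+o(1))K_*$, whereas the worst case is of order $\varepsilon^{-2/3}$ for CG alone and $\varepsilon^{-1}$ for MINRES alone. These worst cases range over all dimensions and condition numbers. Even with condition number at most $10\varepsilon^{-3/2}$, CG can stop after one iteration while MINRES needs more than $\varepsilon^{-1/2}/3$.

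**Key words.** conjugate gradient method, minimum residual method, CG, MINRES, Krylov subspace method, backward error, stopping rule, worst-case iteration count

## 1. Introduction

The conjugate gradient method (CG) [8] and the minimum residual method (MINRES) [11] solve a symmetric positive definite (spd) system $Ax=b$ using the same Krylov subspaces. A standard rule accepts an iterate $x_k$ with residual $r_k=b-Ax_k$ when

$$\|r_k\|\le\varepsilon\|A\|\|x_k\|+\beta\|b\|. \tag{1.1}$$

This holds exactly when $x_k$ solves a system whose matrix and right-hand side differ from $A$ and $b$ by relative amounts at most $\varepsilon$ and $\beta$ [12]. Let $k_C$ and $k_M$ be the first iterations at which CG and MINRES satisfy (1.1).

Fong and Saunders [6] proved that the MINRES iterates increase in norm, so that their backward errors decrease. In their experiments MINRES often met the rule well before CG, and their introduction asserts that it is certain to do so for looser tolerances. When $\varepsilon=0$, residual minimization does give $k_M\le k_C$. When $\varepsilon>0$, the rule also rewards a large $\|x_k\|$, and the CG iterates are the longer ones. We therefore ask how $k_C$ and $k_M$ are related on one and the same system.

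The assertion turns out to be false in general, but true for all sufficiently long runs of CG. Put

$$L=\ln(1/\varepsilon),\qquad K_*=\sqrt{L/(8\varepsilon)}.$$

For fixed $\delta>0$ and small $\varepsilon$, we prove that $k_C\ge(1+\delta)K_*$ forces $k_M<k_C$. On both sides of this threshold we find, to leading order, the largest $k_M$ that is compatible with a given lower bound on $k_C$ (Theorems 3.4 and 4.2). We also prove that CG always stops before iteration $(\pi/(2\varepsilon))^{2/3}+3/2$, and that MINRES can be the later method only while its residual stagnates. The upper bounds hold for every $\beta<1$. The examples that show sharpness need $\beta$ to be small, and all of them allow the usual choices $\beta=0$ and $\beta=\varepsilon$.

The residual norms of the two methods are linked by well-known relations [3], which imply that the best CG residual is within a factor $\sqrt{k+1}$ of the MINRES residual [1]. Those relations do not involve $\|x_k\|$.

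The closest work on backward errors is by Dereziński, Nakatsukasa, and Rebrova [5]. For positive semidefinite systems they prove a rate $1/k$ for Richardson iteration that is independent of the condition number, together with related complexity bounds for other Krylov solvers. They obtain the rate $O(1/k^2)$ for their method MINBERR, which minimizes the backward error over the Krylov subspace, an idea that goes back to Kasenally [9]. Dereziński, Mahoney, Meyer, and Musco [4] show that order $\varepsilon^{-1/2}$ matrix-vector products are necessary. Our bounds imply that unmodified CG and MINRES, monitored together, come within a factor of order $\sqrt L$ of this optimal count, while each method alone misses it by a power of $\varepsilon$. We know of no earlier theorem that compares the two stopping times for $\varepsilon>0$.

### 1.1. Notation

Throughout, $A$ is real and spd with condition number $\kappa$, $b\ne0$, $x_0=0$, and the arithmetic is exact. The tolerances satisfy $0<\varepsilon<1$ and $0\le\beta<1$. Norms are 2-norms. (The rule in [6] uses $\alpha\|A\|_F$, which corresponds to $\varepsilon=\alpha\|A\|_F/\|A\|$.) The stopping times do not change when $A$ is scaled, so we assume $\|A\|=1$.

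Superscripts $C$ and $M$ distinguish the methods. Both reach the solution at the same iteration $\ell$, so $1\le k_C,k_M\le\ell$. For $k<\ell$ we write

$$C_k=\frac{\|x_k^C\|}{\|r_k^C\|},\qquad M_k=\frac{\|x_k^M\|}{\|r_k^M\|}.$$

Whatever the value of $\beta$,

$$C_k<1/\varepsilon\quad(k<k_C),\qquad M_k<1/\varepsilon\quad(k<k_M). \tag{1.2}$$

## 2. Norms of the CG and MINRES iterates

We express both methods in terms of two sequences of positive numbers. The representations of the iterates are classical; see [8, §§5–7].

### 2.1. CG

For $0\le j<\ell$, define

$$w_j=\frac1{\|r_j^C\|^2},\qquad s_j=\sum_{i\le j}w_i,\qquad d_j=\sum_{i\le j}w_ir_i^C,\qquad g_j=\frac1{d_j^TAd_j}.$$

The vector $d_j$ is the usual CG search direction multiplied by $w_j$. The residuals are orthogonal and the directions are conjugate, and we have

$$x_{j+1}^C=x_j^C+g_jd_j,\qquad d_i^Td_j=s_{\min(i,j)},\qquad d_i^TAd_j=0\quad(i\ne j). \tag{2.1}$$

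Put $G_{ij}=g_i+\dots+g_{j-1}$ for $i<j$, and $G_{ii}=0$. Then $x_k^C=\sum_{i<k}w_iG_{ik}r_i^C$, so

$$\|x_k^C\|^2=\sum_{i<k}w_iG_{ik}^2,\qquad C_k^2=w_k\sum_{i<k}w_iG_{ik}^2. \tag{2.2}$$

Applying $y^TAy\le\|y\|^2$ to $y=d_0$ and to $y=d_{j+1}-d_j$ gives

$$w_0g_0\ge1,\qquad w_{j+1}g_j\ge1\quad(j+1<\ell). \tag{2.3}$$

### 2.2. MINRES

Let $k<\ell$. Every vector in the $k$th Krylov subspace has the form $\sum_{j\le k}c_jx_j^C$ with $\sum c_j=1$, and its squared residual norm is $\sum c_j^2/w_j$. Minimizing this gives

$$x_k^M=\frac1{s_k}\sum_{j\le k}w_jx_j^C,\qquad r_k^M=\frac{d_k}{s_k},\qquad \|r_k^M\|^2=\frac1{s_k}. \tag{2.4}$$

With $h_{ik}=\sum_{j=i+1}^kw_jG_{ij}$, it follows that

$$\|x_k^M\|^2=\frac1{s_k^2}\sum_{i\le k}w_ih_{ik}^2,\qquad M_k^2=\frac1{s_k}\sum_{i\le k}w_ih_{ik}^2. \tag{2.5}$$

Thus $M_k$ is a weighted root mean square of $h_{0k}\ge h_{1k}\ge\dots\ge h_{kk}=0$. It lies between their mean and their maximum:

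$$\mu_k\equiv\frac1{s_k}\sum_{i\le k}w_ih_{ik}\ \le\ M_k\ \le\ h_{0k}. \tag{2.6}$$

The norms $\|x_k^M\|$ are nondecreasing [6, Theorem 2.3], and $\|x_1^M\|=\|b\|\,b^TAb/\|Ab\|^2\ge\|b\|$. Hence

$$\frac{s_j}{s_i}\le\frac{M_j^2}{M_i^2},\qquad \frac{s_j}{s_0}\le M_j^2\qquad(1\le i\le j<\ell). \tag{2.7}$$

### 2.3. Prescribing the coefficients

It is known that the CG coefficients can be prescribed freely [8, §18], [10]. Our examples also need control of $\|A\|$. The following condition is of the chain-sequence type [2].

**LEMMA 2.1.** *Let $w_j>0$ and $0<\lambda_j<1$ for $0\le j\le\ell$, and suppose that*

$$g_j\ge\frac1{\lambda_jw_j}+\frac1{(1-\lambda_{j+1})w_{j+1}}\qquad(0\le j<\ell). \tag{2.8}$$

*Then some spd system with $\|A\|=1$ terminates at iteration $\ell$ and has the CG coefficients $w_j,g_j$ for $j<\ell$. Its condition number is at most $\sum_{j<\ell}s_jg_j$.*

*Proof.* Let $e_0,\dots,e_{\ell-1}$ be the coordinate vectors of $\mathbb R^\ell$. Define $r_j=e_j/\sqrt{w_j}$ for $j<\ell$, $r_\ell=0$, and

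$$A=\sum_{j<\ell}\frac{(r_j-r_{j+1})(r_j-r_{j+1})^T}{g_j},\qquad b=r_0.$$

This matrix is spd, tridiagonal, and unreduced. The vectors $d_j=\sum_{i\le j}w_ir_i$ satisfy $(r_i-r_{i+1})^Td_j=\delta_{ij}$, so $g_jAd_j=r_j-r_{j+1}$. Therefore $\sum_{j<k}g_jd_j$ lies in the $k$th Krylov subspace and has residual $r_k$, which is orthogonal to that subspace. It is the CG iterate, and the coefficients are as prescribed.

For any $y$, put $\xi_j=r_j^Ty$. By (2.8) and the Cauchy–Schwarz inequality,

$$y^TAy=\sum_{j<\ell}\frac{(\xi_j-\xi_{j+1})^2}{g_j}\le\sum_{j<\ell}\Bigl(\lambda_jw_j\xi_j^2+(1-\lambda_{j+1})w_{j+1}\xi_{j+1}^2\Bigr)\le\|y\|^2.$$

Also, $A^{-1}=\sum g_jd_jd_j^T$ has trace $\sum s_jg_j$. Finally, append a diagonal entry $1$ to $A$ and an entry $0$ to $b$. This makes $\|A\|=1$ without affecting either iteration. □

## 3. Backward error analysis

Our argument runs as follows. The backward error of MINRES can decay slowly only if a certain sequence $F_j$ grows quickly. Quick growth of $F_j$ in turn forces one of the two methods to stop. For $j<\ell$, define

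$$F_j=\sum_{i\le j}s_i^2g_i,\qquad m_j=\sum_{i<j}s_ig_i=\sum_{i<j}w_iG_{ij}.$$

The numbers $m_j$ and $\mu_j$ are the absolute slopes at zero of the CG and MINRES residual polynomials. Such slopes are a standard tool in regularization theory [7].

### 3.1. Two basic estimates

**THEOREM 3.1.** *For $1\le k<\ell$ we have $M_k\ge k$. Moreover,*

$$M_k\ge k-j+\frac{4(j-i)^2}{\ln(F_j/F_i)}\qquad(0\le i<j<k). \tag{3.1}$$

*Proof.* In the sum $s_k\mu_k=\sum_{i<j\le k}w_iw_jG_{ij}$, the coefficient of $g_l$ is $s_l(s_k-s_l)$. Hence

$$\mu_k=\sum_{l<k}s_l^2g_l\Bigl(\frac1{s_l}-\frac1{s_k}\Bigr)=\sum_{l<k}F_l\Bigl(\frac1{s_l}-\frac1{s_{l+1}}\Bigr).$$

By (2.1) and (2.4), $(r_i^M)^Tr_j^M=1/s_{\max(i,j)}$. The differences $r_l^M-r_{l+1}^M$ are therefore orthogonal, with squared norms $1/s_l-1/s_{l+1}$. So the vector

$$y=\sum_{l<k}(-1)^l\sqrt{F_l}\,\bigl(r_l^M-r_{l+1}^M\bigr)$$

satisfies $\|y\|^2=\mu_k$.

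The residuals themselves are $A$-orthogonal. With $F_{-1}=0$,

$$(r_l^M)^TAr_l^M=\frac1{s_l^2g_l}=\frac1{F_l-F_{l-1}}.$$

For $l<k$, the coefficient of $r_l^M$ in $y$ is $(-1)^l(\sqrt{F_l}+\sqrt{F_{l-1}})$. Dropping the contribution of $r_k^M$ and using (2.6), we obtain

$$M_k\ge\|y\|^2\ge y^TAy\ge\sum_{l<k}\frac{\sqrt{F_l}+\sqrt{F_{l-1}}}{\sqrt{F_l}-\sqrt{F_{l-1}}}.$$

Every term is at least $1$, which gives $M_k\ge k$. For $l\ge1$, the $l$th term equals $\coth\bigl(\tfrac14\ln(F_l/F_{l-1})\bigr)$, and so is at least $4/\ln(F_l/F_{l-1})$. By the Cauchy–Schwarz inequality, the terms with $i<l\le j$ sum to at least $4(j-i)^2/\ln(F_j/F_i)$. At least $k-j$ other terms remain. □

**LEMMA 3.2.** *The following bounds hold.*

(a) $F_0\ge s_0$, *and* $F_j\le\kappa s_j$ *for* $j<\ell$.

(b) *If $j+1<k_C$, then* $F_j\le\dfrac{s_j}{\varepsilon^2(k_C-j-1)}$.

*Proof.*

(a) The first inequality is (2.3). For the second, take $y=\sum_{i\le j}s_i^2g_ir_i^M$. Then $y^TAy=F_j$ and $y^Tr_j^M=F_j/s_j$. Thus $F_j^2/s_j^2\le\|y\|^2/s_j\le\kappa F_j/s_j$.

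(b) Let $i+1<k_C$. By the Cauchy–Schwarz inequality, (2.2), (2.3), and (1.2),

$$m_{i+1}^2\le\frac{s_i}{w_{i+1}}C_{i+1}^2\le s_ig_iC_{i+1}^2\le\varepsilon^{-2}(m_{i+1}-m_i).$$

This gives $1/m_{i+1}\ge\varepsilon^2$. For $i\ge1$ it also gives

$$\frac1{m_i}-\frac1{m_{i+1}}\ge\varepsilon^2\frac{m_{i+1}}{m_i}\ge\varepsilon^2.$$

Summing backward from index $k_C-1$ yields $1/m_{j+1}\ge\varepsilon^2(k_C-j-1)$. The result follows because $F_j\le s_jm_{j+1}$. □

### 3.2. When MINRES must stop first

We begin with bounds that hold for every tolerance.

**THEOREM 3.3.** *For every spd system,*

$$k_M<1+\frac1\varepsilon,\qquad k_M<2+\sqrt{\frac{\ln(\kappa/\varepsilon^2)}{4\varepsilon}},\qquad \min(k_C,k_M)<2+\sqrt{\frac L\varepsilon}.$$

*Proof.* The first bound follows from $M_k\ge k$ and (1.2).

Let $2\le k<k_M$. By (2.7), $s_{k-1}/s_0<\varepsilon^{-2}$. Lemma 3.2(a) then gives $F_{k-1}/F_0\le\kappa\varepsilon^{-2}$. Taking $i=0$ and $j=k-1$ in (3.1), we get

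$$\frac1\varepsilon>M_k\ge\frac{4(k-1)^2}{\ln(\kappa/\varepsilon^2)}.$$

If also $k<k_C$, Lemma 3.2(b) gives $F_{k-1}/F_0\le\varepsilon^{-4}$, and so

$$\frac1\varepsilon>M_k\ge\frac{(k-1)^2}L\qquad\bigl(2\le k<\min(k_C,k_M)\bigr). \tag{3.2}$$

The second and third bounds follow by taking the largest admissible $k$. They are trivial if there is none. □

We can now prove our main upper bounds. The idea is to apply (3.1) a second time, after a short initial stretch in which (3.2) has already brought MINRES within a factor $L$ of its target.

**THEOREM 3.4.** *Let $\varepsilon\to0$, and let $K=K(\varepsilon)$ be a nonnegative integer. The following hold uniformly over $0\le\beta<1$ and over all spd systems with $k_C>K$.*

(a) *If $K/K_*\to t$ with $0\le t<1$, then $k_M\le(1-t^2+o(1))/\varepsilon$.*

(b) *If $\liminf K/K_*>1$ and $(\ln K)/L\to p$ with $\frac12\le p\le\frac23$, then $k_M\le\bigl(\sqrt{2(1-p)}+o(1)\bigr)K_*$.*

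*Proof.* Put $\nu=\lceil\varepsilon^{-1/2}\rceil+1$, so that $\nu=o(K_*)$. Suppose that

$$2\nu<j<k<k_M,\qquad j+1<k_C.$$

By (3.2), $M_\nu\ge1/(\varepsilon L)$. Since $M_j<1/\varepsilon$, (2.7) gives $s_j\le L^2s_\nu$. By (2.3) and the Cauchy–Schwarz inequality,

$$F_{2\nu}\ge s_\nu^2\sum_{l=\nu}^{2\nu-1}g_l\ge s_\nu^2\sum_{l=\nu+1}^{2\nu}\frac1{w_l}\ge\frac{s_\nu^2\nu^2}{s_{2\nu}}\ge\frac{s_\nu^2}{\varepsilon s_j}.$$

Together with Lemma 3.2(b), this shows that

$$1<\frac{F_j}{F_{2\nu}}\le\frac{L^4}{\varepsilon(k_C-j-1)}.$$

Inequality (3.1) with $i=2\nu$ now gives

$$\frac1\varepsilon>k-j+\frac{4(j-2\nu)^2}{L-\ln(k_C-j-1)+4\ln L}. \tag{3.3}$$

(a) The case $t=0$ is contained in Theorem 3.3. For $t>0$, take $j=K-\nu$. Then $j>2\nu$ for small $\varepsilon$, and $k_C-j-1\ge\nu\ge\varepsilon^{-1/2}$. If $k_M\le j+1$, then $k_M=o(1/\varepsilon)$ and we are done. Otherwise, (3.3) with $k=k_M-1$ gives

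$$k_M<\frac1\varepsilon+K-\frac{4(K-3\nu)^2}{L/2+4\ln L}=\frac{1-t^2+o(1)}\varepsilon.$$

(b) Fix $\delta>0$ with $1+\delta<\liminf K/K_*$, and take

$$j=\Bigl\lceil(1+\delta)\sqrt{2(1-p)}\,K_*\Bigr\rceil.$$

For small $\varepsilon$ we have $j>2\nu$ and $k_C-j-1\ge K-j\ge cK$, with a constant $c>0$. The denominator in (3.3) is then at most $(1-p+o(1))L$. If $k_M>j+1$, (3.3) with $k=j+1$ gives $1>(1+\delta)^2-o(1)$, which is impossible for small $\varepsilon$. Hence $k_M\le j+1$, and $\delta$ can be arbitrarily small. □

### 3.3. A bound for CG alone

The backward errors of CG are not monotone, but the stopping time depends only on the smallest one so far. We bound it by interpreting $\sum C_j^2$ as a $2\times2$ determinant.

**THEOREM 3.5.** *For every spd system,*

$$k_C<\Bigl(\frac\pi{2\varepsilon}\Bigr)^{2/3}+\frac32.$$

*Proof.* We may assume $k=k_C-1\ge1$. Consider the plane vectors $\psi_j=\sqrt{w_j}\,(1,G_{0j})^T$ for $0\le j\le k$, and put $S=\sum_j\psi_j\psi_j^T$. For $i<j$ we have $\det(\psi_i,\psi_j)=\sqrt{w_iw_j}\,G_{ij}$. The Cauchy–Binet formula, (2.2), and (1.2) give

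$$D\equiv\det S=\sum_{j=1}^kC_j^2<\frac k{\varepsilon^2}.$$

The map $D^{1/4}S^{-1/2}$ has determinant $1$. It sends the $\psi_j$ to vectors $\phi_j$ with $\sum\|\phi_j\|^2=2\sqrt D$. These vectors lie in an open half-plane in counterclockwise order, so the angles $\vartheta_j$ between $\phi_j$ and $\phi_{j+1}$ sum to less than $\pi$. Put

$$c_j=\sqrt{w_jw_{j+1}}\,g_j=\det(\phi_j,\phi_{j+1})\le\|\phi_j\|\|\phi_{j+1}\|\vartheta_j.$$

By the Cauchy–Schwarz inequality,

$$\Bigl(\sum_{j<k}\sqrt{c_j}\Bigr)^2\le\pi\sum_{j<k}\|\phi_j\|\|\phi_{j+1}\|\le2\pi\sqrt D. \tag{3.4}$$

The CG residual polynomial of degree $k$ has leading coefficient $\pm\prod_{j<k}w_jg_j$. Since $r_k^C$ is orthogonal to the $k$th Krylov subspace, the monic multiple of this polynomial minimizes $\|P(A)b\|$ over all monic $P$ of degree $k$. Comparison with the monic Chebyshev polynomial on $[0,1]$ gives

$$\frac{\|r_k^C\|}{\prod_{j<k}w_jg_j}\le2\cdot4^{-k}\|b\|,\qquad\text{that is,}\qquad\prod_{j<k}c_j\ge\frac{4^k}2.$$

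By the arithmetic–geometric mean inequality, the left side of (3.4) is at least $4k^2\,2^{-1/k}$. Hence $k^{3/2}2^{-1/k}<\pi/(2\varepsilon)$. The result follows from $k\,2^{-2/(3k)}\ge k-\frac23\ln2>k-\frac12$. □

### 3.4. Delay requires stagnation

Once CG has stopped, a residual reduction of about 13.4% is enough to stop MINRES as well.

**THEOREM 3.6.** *If $k_C\le j<k_M$, then $\|r_j^M\|>\frac{\sqrt3}2\,\|r_{k_C}^M\|$.*

*Proof.* Write $k=k_C$, and suppose instead that $s_k/s_j\le3/4$. For $i<k$ we have $h_{ij}\ge(s_j-s_{k-1})G_{ik}$. With $z=\sqrt{w_k/s_j}\le1$, (2.2) and (2.5) give

$$\|x_j^M\|\ge\Bigl(1-\frac{s_{k-1}}{s_j}\Bigr)\|x_k^C\|\ge\Bigl(\frac14+z^2\Bigr)\|x_k^C\|\ge z\|x_k^C\|.$$

Since CG satisfies (1.1) at iteration $k$,

$$\|r_j^M\|=z\|r_k^C\|\le z\varepsilon\|x_k^C\|+z\beta\|b\|\le\varepsilon\|x_j^M\|+\beta\|b\|.$$

This contradicts $j<k_M$. □

## 4. Examples

Here we construct systems that show how far the preceding bounds are attained. We use Lemma 2.1 with $\lambda_j=\frac12$ unless stated otherwise, so that (2.8) reads $g_j\ge2/w_j+2/w_{j+1}$. At an iteration $k<\ell$, CG and MINRES respectively fail the test (1.1) exactly when

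$$(1-\varepsilon C_k)\sqrt{w_0/w_k}>\beta,\qquad(1-\varepsilon M_k)\sqrt{w_0/s_k}>\beta. \tag{4.1}$$

### 4.1. CG stops at once

**THEOREM 4.1.** *For $\varepsilon\le\frac1{16}$ and $\beta\le\frac14$, there is an spd system with $\kappa\le10\varepsilon^{-3/2}$, $k_C=1$, and $k_M>\frac13\varepsilon^{-1/2}$.*

*Proof.* Take $\ell=\lceil\varepsilon^{-1/2}\rceil$ and

$$w_0=\varepsilon^{-1},\qquad g_0=\varepsilon^{-1/2},\qquad w_j=1,\quad g_j=4\quad(j\ge1).$$

Then $C_1=1/\varepsilon$, so $k_C=1$. For $k\le\frac13\varepsilon^{-1/2}$, (2.6) gives

$$M_k\le k\varepsilon^{-1/2}+2k^2\le\frac5{9\varepsilon}.$$

We have $s_k\le2w_0$ for all $k<\ell$, and $4/(9\sqrt2)>1/4$. So MINRES fails the test at these iterations. Finally,

$$\kappa\le\sum_{j<\ell}s_jg_j\le\frac2\varepsilon\bigl(\varepsilon^{-1/2}+4(\ell-1)\bigr)\le10\varepsilon^{-3/2}.\qquad\square$$

With $\varepsilon=\beta=10^{-8}$, this is a tridiagonal system of order $10001$ with $\kappa\le10^{13}$. CG stops after one iteration, and MINRES needs more than $3333$.

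### 4.2. Sharpness of the threshold

**THEOREM 4.2.** *Let $\varepsilon\to0$ and $\beta=\beta(\varepsilon)\to0$.*

(a) *For $K$ as in Theorem 3.4(a), there are spd systems with $k_C=K+1$ and $k_M=(1-t^2+o(1))/\varepsilon$.*

(b) *For $K$ as in Theorem 3.4(b) with $K=o(\varepsilon^{-2/3})$, there are spd systems with $k_C>K$ and $k_M=\bigl(\sqrt{2(1-p)}+o(1)\bigr)K_*$.*

*Proof.* By Theorem 3.4, only lower bounds on $k_M$ are needed. In both constructions we take equality in (2.8) and $\ell>1+1/\varepsilon$.

Both begin with a stretch in which the CG residuals grow geometrically. Given an integer $J\ge0$ and a number $\Lambda>0$, put

$$w_0=W\equiv1+J/\Lambda,\qquad w_j=e^{-\Lambda j/J}\quad(1\le j\le J),\qquad\lambda_j=\tfrac12\quad(0\le j\le J).$$

Then $s_J\le2W-1$, and $g_j\le4/w_{j+1}$ for $j<J$. Summing a geometric series and using $1/(1-e^{-\gamma})\le1+1/\gamma$, we find that for $j\le J$,

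$$w_jG_{0j}\le4W,\qquad C_j^2\le32W^3e^\Lambda,\qquad M_j\le h_{0j}\le4Wj. \tag{4.2}$$

(a) Take $J=K$ and $\Lambda=L/2$, so that $W=O((\varepsilon L)^{-1/2})$. Continue with

$$w_j=\varepsilon^2w_{j-1},\qquad\lambda_j=\varepsilon\qquad(j>K).$$

For $j\le K$ we have $w_j\le w_0$, and (4.2) gives $C_j^2=O(\varepsilon^{-2}L^{-3/2})$. By (4.1), CG fails the test at these iterations. On the other hand,

$$C_{K+1}^2\ge w_{K+1}w_0g_K^2\ge\frac{w_0}{w_{K+1}}\ge\varepsilon^{-2}.$$

Hence $k_C=K+1$.

For $j\ge K$ and small $\varepsilon$, we have $w_{j+1}g_j\le\varepsilon+1/(1-\varepsilon)\le1+3\varepsilon$. Induction, starting from $w_KG_{0K}\le4W$, gives

$$w_{j+1}G_{0,j+1}=w_{j+1}g_j+\varepsilon^2w_jG_{0j}\le1+3\varepsilon+4W\varepsilon^2\le4W.$$

The middle bound is $1+o(1)$. Therefore, for all $k<\ell$,

$$M_k\le h_{0k}\le4WK+(1+o(1))k=\frac{t^2+o(1)}\varepsilon+(1+o(1))k.$$

Also $s_k\le2w_0$. For each fixed $\delta>0$ and small $\varepsilon$, MINRES thus fails the test at every $k\le(1-t^2-\delta)/\varepsilon$.

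(b) Fix $0<\delta<1$, and take

$$J=\Bigl\lfloor(1-\delta)\sqrt{2(1-p)}\,K_*\Bigr\rfloor,\qquad\Lambda=\ln\frac1{\varepsilon K}=(1-p+o(1))L.$$

Then $J<K$, and $W$ has exact order $(\varepsilon L)^{-1/2}$. In particular, $W\le K$ for small $\varepsilon$. By (4.2), for $j\le J$,

$$M_j\le\frac{(1-\delta)^2+o(1)}\varepsilon,\qquad C_j^2\le\frac{32W^2}\varepsilon=o(\varepsilon^{-2}).$$

So neither method stops by iteration $J$.

For $j>J$, put $\lambda_j=\frac12$ and $w_j=\omega\equiv K/(We^\Lambda)$. Since $K=o(\varepsilon^{-2/3})$, we have $\omega=\varepsilon K^2/W\le w_0$ for small $\varepsilon$. For $J<j\le K$,

$$G_{0j}\le6We^\Lambda+\frac{4K}\omega=10We^\Lambda,\qquad G_{ij}\le\frac{4K}\omega\quad(J<i<j).$$

Splitting the sum (2.2) at $i=J$ gives

$$C_j^2\le2W\omega\,(10We^\Lambda)^2+16K^3=\frac{200W^2}\varepsilon+16K^3=o(\varepsilon^{-2}).$$

Hence $k_C>K$ and $k_M>J$. To finish, let $\delta$ tend to zero sufficiently slowly. □

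**COROLLARY 4.3.** *Fix $0<\delta<1$. For all sufficiently small $\varepsilon$, every $\beta<1$, and every spd system,*

$$k_C\ge(1+\delta)K_*\quad\Longrightarrow\quad k_M<k_C.$$

*If $\beta\to0$ as $\varepsilon\to0$, the implication is false with $1-\delta$ in place of $1+\delta$, and the maximum of $\min(k_C,k_M)$ over all spd systems is $(1+o(1))K_*$.*

*Proof.* Take $K=\lfloor(1+\delta/2)K_*\rfloor$ and $p=\frac12$ in Theorem 3.4(b). It shows that $k_C>K$ implies $k_M\le(1+o(1))K_*$. For the converse, take $K=\lfloor(1-\delta/2)K_*\rfloor$ in Theorem 4.2(a). It gives $k_C=K+1$ with $k_M$ of order $1/\varepsilon$. Since $\delta$ is arbitrary, these two statements also determine the maximum. □

### 4.3. Long runs of CG, and the stagnation constant

**THEOREM 4.4.** *Let $\varepsilon\to0$ with $\beta\le\varepsilon$.*

(a) *There are spd systems with $k_C\ge\bigl((\pi^2/8)^{1/3}-o(1)\bigr)\varepsilon^{-2/3}$. Thus Theorem 3.5 is asymptotically sharp to within a factor $2^{1/3}$.*

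(b) *For small $\varepsilon$, there are spd systems with $k_M\le2$ and $k_C>\frac13\varepsilon^{-2/3}$.*

(c) *The constant $\sqrt3/2$ in Theorem 3.6 cannot be increased.*

*Proof.*

(a) Fix $0<\delta<1$. Let $\ell=\lfloor(1-\delta)(\pi^2/8)^{1/3}\varepsilon^{-2/3}\rfloor$ and $\vartheta=\pi/(\ell+2)$. Take the matrix $\frac14\operatorname{tridiag}(-1,2\cos\vartheta,-1)$ of order $\ell$, with $b$ the first coordinate vector. Its eigenvalues $\frac12\bigl(\cos\vartheta-\cos\frac{i\pi}{\ell+1}\bigr)$ lie in $(0,1)$. Append an eigenvalue $1$ as in Lemma 2.1.

For $1\le k<\ell$, solving the leading $k\times k$ system gives

$$x_k^C=\frac{4\,(\sin k\vartheta,\dots,\sin\vartheta,0,\dots,0)^T}{\sin(k+1)\vartheta},\qquad\|r_k^C\|=\frac{\sin\vartheta}{\sin(k+1)\vartheta}.$$

Consequently,

$$C_k^2=\frac{16}{\sin^2\vartheta}\sum_{i=1}^k\sin^2i\vartheta\le\frac{8(\ell+2)}{\sin^2\vartheta}=\frac{(1-\delta)^3+o(1)}{\varepsilon^2}.$$

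Since $\|r_k^C\|\ge\sin\vartheta$ and $\beta=o(\vartheta)$, CG does not stop before iteration $\ell$.

(b) Take $\ell>1/\varepsilon$, all $w_j=1$, $g_0=\sqrt3/(2\varepsilon)$, and $g_j=4$ for $j\ge1$. By (2.5), $M_2^2\ge(2g_0)^2/3=\varepsilon^{-2}$, so $k_M\le2$. For $k\le\frac13\varepsilon^{-2/3}$,

$$C_k^2\le(g_0+4k)^2+\frac{16}3k^3\le\Bigl(\frac34+\frac{16}{81}+o(1)\Bigr)\varepsilon^{-2}.$$

The constant is less than $1$, so CG fails the test at these iterations.

(c) Fix $0<\delta<1$. Take $\ell=3$, $(w_0,w_1,w_2,w_3)=(2,1,1-\delta,1)$, and $g_0=1/(\sqrt2\,\varepsilon)$, with $g_1,g_2$ given by equality in (2.8). Then $C_1=1/\varepsilon$, whereas

$$\varepsilon^2M_1^2=\frac13,\qquad\varepsilon^2M_2^2\to\frac{(2-\delta)^2}{4-\delta}<1.$$

For small $\varepsilon$ we therefore have $k_C=1$ and $k_M=3$. The ratio $\|r_2^M\|^2/\|r_1^M\|^2=3/(4-\delta)$ tends to $3/4$ as $\delta\to0$. □

## 5. Conclusions

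On spd systems, neither CG nor MINRES is certain to meet a backward-error test first. Either method can stop within two iterations while the other needs a number that grows like a power of $1/\varepsilon$. The advantage of MINRES observed in [6] does become a certainty, for small $\varepsilon$, once CG has run beyond $(1+\delta)K_*$ iterations. Table 5.1 collects the worst cases.

**TABLE 5.1.** *Worst cases over spd systems, to leading order, as $\varepsilon\to0$ with $\beta\le\varepsilon$. Here $\delta>0$ and $0\le t<1$ are fixed.*

| Quantity | Worst case | Source |
|---|---|---|
| $k_M$, given $k_C>tK_*$ | $(1-t^2)/\varepsilon$ | Thms 3.4(a), 4.2(a) |
| $k_M$, given $k_C>K$, where $(1+\delta)K_*\le K=o(\varepsilon^{-2/3})$ and $K=\varepsilon^{-p+o(1)}$ | $\sqrt{2(1-p)}\,K_*$ | Thms 3.4(b), 4.2(b) |
| $k_C$ | between $1.07\,\varepsilon^{-2/3}$ and $1.36\,\varepsilon^{-2/3}$ | Thms 3.5, 4.4(a) |
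| $\min(k_C,k_M)$ | $K_*=\sqrt{\ln(1/\varepsilon)/(8\varepsilon)}$ | Cor 4.3 |

The last row can be achieved with no additional products with $A$. By (2.4),

$$x_k^C=x_{k-1}^M+\frac{s_k}{w_k}\bigl(x_k^M-x_{k-1}^M\bigr),$$

and $s_k$ and $w_k=s_k-s_{k-1}$ are determined by the MINRES residual norms. A single run can therefore test both iterates.

The extreme examples should be read with two qualifications. By Theorem 3.3, MINRES can need order $1/\varepsilon$ iterations only if $\kappa$ is exponentially large in $1/\varepsilon$. Also, the CG iterates accepted in Theorems 4.1 and 4.2(a) have residuals larger than $\|b\|$, which the rule (1.1) permits. We have not determined the exact constant in the worst case for CG alone, and the effect of rounding errors on the threshold remains open.
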